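# Exact and Approximate Density-based Clustering at the Cost of Near Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Pham argue that their random projection method sDBSCAN recovers the clusters of DBSCAN when these clusters are nowhere thin. The variant they analyze has no subquadratic time bound. Later hashing-based methods have such a bound, but it degrades to $n^2$ as $minPts$ grows. We remove both the thickness assumption and the dependence on $minPts$. Fix $c>\sqrt3$ and let $\rho=1/(2c^2-1)<1/5$. For any $n$ points in $\mathbb R^d$ and any $minPts$, we compute a $c$-approximate DBSCAN clustering in time $dn^{1+\rho+o(1)}$, the cost of $n$ approximate near neighbor queries. We also recover the exact clustering of every input with high probability, paying extra only for points whose role changes between the radii $\varepsilon/c$ and $c\varepsilon$. The main tool reduces offline range counting to near neighbor search with no loss in $c$. It works in every metric space for $c\ge3$, and this threshold is optimal for general metrics.

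## 1 Introduction

DBSCAN [1] calls a point *core* if at least $minPts$ points lie within distance $\varepsilon$ of it, and it forms clusters by linking nearby core points. In high dimensions the direct implementation takes $\Theta(dn^2)$ time. We ask how much of this cost can be saved while keeping a guarantee on the output.

**Prior arts on recovering DBSCAN's clusters.** Jiang, Jang and Łącki [2] sample the edges of the neighborhood graph and recover the clusters under distributional assumptions. Xu and Pham [3] choose candidate edges by random projections. Their main result assumes that any two adjacent core points have $t=\Omega(\log n)$ common core neighbors, and it concludes that the clusters are recovered with high probability. It concerns a variant of sDBSCAN whose candidate lists may contain the whole data set.

Worst-case results relax the radius instead. Following Gan and Tao [4], the output must lie between the clusterings at $\varepsilon$ and $c\varepsilon$. Okkels, Aumüller, Thomsen and Zimek [5] obtain approximate DBSCAN in high dimensions from locality-sensitive hashing (LSH). With LSH exponent $\rho$, reporting $m$ neighbors of a point costs about $m(n/m)^\rho$ [6]. Identifying the core points by reporting therefore takes
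$$d\,n^{1+\rho+o(1)}\,minPts^{\,1-\rho} \tag{1}$$
time. The last factor matters, since the statistical theory of DBSCAN takes $minPts$ polynomial in $n$ [7].

**Prior arts on counting neighbors.** Sampling reduces counting to near neighbor search if a relative error $\alpha$ is allowed in the count, with overhead polynomial in $1/\alpha$ [8, 9]. Keeping the threshold $minPts$ intact would need $\alpha\approx1/minPts$. Ramsey partitions give exact ranks with approximate distances, but with size $n^{1+O(1/c)}$ [10]. Kalavas and Psarros [11] relax only the radius, in the online weighted setting, and their query time depends on the number of points between the two radii. They remark that LSH seems unlikely to count faster than it reports.

**Contribution.** We show that offline, for $c>\sqrt3$, counting neighbors costs essentially no more than finding one (Theorem 4.6). This gives two algorithms (Theorem 4.8), with $\rho=1/(2c^2-1)$.

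- *aDBSCAN* returns a $c$-approximate clustering in time $dn^{1+\rho+o(1)}$. This removes the factor $minPts^{1-\rho}$ from (1), with the same $c$ and $\rho$.
- *xDBSCAN* returns the exact clustering, including border and noise points, with no assumption on the data. Its time is
$$d\,n^{\rho+o(1)}\Big(n+\sum_{q\in E}|B_{c\varepsilon}(q)|^{1-\rho}\Big),$$
where $B_r(q)$ is the $r$-neighborhood of $q$ and $E$ is any set outside which the clusterings at $\varepsilon/c$ and $c\varepsilon$ agree. The algorithm is not told $E$. Reporting all neighborhoods gives the same bound with the sum over all $n$ points.

**Scalability.** For $c$ just above $\sqrt3$, the bound (1) is about $n^{1.6}$ at $minPts=\sqrt n$ and about $n^2$ at $minPts=\Theta(n)$. Our bound for aDBSCAN is about $n^{1.2}$ throughout. The results are asymptotic, and we do not improve (1) for $c\le\sqrt3$.

## 2 Preliminary

This section defines the outputs we seek, explains why thickness alone does not help, and states the near neighbor result we use. We work on a real RAM that can draw a Bernoulli sample $S$ from an array in time $O(1+|S|)$. Hidden constants and $o(1)$ terms depend only on $c$.

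### 2.1 DBSCAN

Let $X$ consist of $n$ points, with repetitions allowed, and let $B_r(q)=\{x\in X: dist(x,q)\le r\}$. The core points at radius $r$ are $C_r=\{q\in X:|B_r(q)|\ge minPts\}$. The *$r$-clusters* are the components of the graph on $C_r$ that joins points at distance at most $r$. A non-core point is a *border* point if it is within $r$ of $C_r$, and *noise* otherwise. The *type* of a point is core, border or noise.

An *exact output* consists of the types and clusters at radius $\varepsilon$, with each border point attached to a core point within $\varepsilon$.

A *$c$-approximate output at radius $r$* consists of the following.

- **(A1)** A set $C$ with $C_r\subseteq C\subseteq C_{cr}$.
- **(A2)** A partition of $C$ into *parts*. Points of $C$ within $r$ of each other share a part, and each part is connected by steps of length at most $cr$.
- **(A3)** Attachments of length at most $cr$ from points outside $C$ to points of $C$. Every point outside $C$ that is within $r$ of $C$ is attached.

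Thus every $r$-cluster lies in a part, and every part lies in a $cr$-cluster.

We call $E\subseteq X$ *$c$-exceptional* if two conditions hold. First, each point outside $E$ has the same type at radii $\varepsilon/c$ and $c\varepsilon$. Second, any two points outside $E$ that share a $c\varepsilon$-cluster also share an $(\varepsilon/c)$-cluster. The set $E=X$ always qualifies.

### 2.2 Challenges of exact recovery in high dimensions

Thickness can be created by duplication. If each point is replaced by $t+2$ copies, the assumption of [3] holds. This has two consequences.

First, take copies of just two points at distance $\varepsilon$. The projection thresholds analyzed in [3] find either all edges between the two groups or none, so the chance of linking the groups does not depend on $t$. The argument in [3] uses a theorem on independent edge sampling, which does not cover this correlation. We use no result of [3].

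Second, under the randomized Strong Exponential Time Hypothesis, Euclidean closest pair in polylogarithmic dimension has no $n^{2-\Omega(1)}$-time algorithm [12]. After duplication, exact DBSCAN with $minPts=1$ decides whether two original points are within $\varepsilon$. So thickness $t=n^{o(1)}$ does not permit truly subquadratic exact recovery, and some instance-dependent term is needed in the time of xDBSCAN.

### 2.3 Random projection-based ANNS

A *$(c,r)$-query* $q$ to a set $S$ returns either a point of $S$ within $cr$ of $q$, or nothing. It may return nothing only if no point of $S$ is within $r$ of $q$.

**Lemma 2.1** (Andoni and Razenshteyn [13, Theorem 1.1]). *Fix $c>1$ and let $\rho=1/(2c^2-1)$. A set of $m$ points in Euclidean $\mathbb R^d$ can be preprocessed in time $O(dm^{1+\rho+o(1)})$ so that any fixed $(c,r)$-query is answered, with constant success probability, in time $O(dm^{\rho+o(1)})$.*

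We use $O(\log n)$ independent copies and check the returned distances, so that a query fails with probability at most $n^{-10}$. A call $\mathrm{Near}(A,S)$ answers the queries $q\in A$ on $S$, and its *size* is $|A|+|S|$. With a fresh structure for each call, it costs $dn^{\rho+o(1)}$ per unit of size.

## 3 Counting-based methods

We first describe the counting procedure and then the two clustering algorithms. For counting we scale the radius to $1$.

The idea is easiest to see for $c\ge3$. If two queries $q,q'$ are within $1$ of a common *anchor* $a$, every neighbor of $q'$ is within $3$ of $q$. All queries of one anchor can then share one list of neighbors, which is built and counted once.

In Euclidean space, three orthogonal unit steps have total length only $\sqrt3$. To exploit this, we divide the space around a class of queries into three regions. Points of the inner region can be shared. Points of the middle region are at distance in $(1,c]$ from most of the queries, so either they are few or they absorb the error of a sampled count. The remaining neighbors of each query lie in a half-space far from the anchor, and we recurse on them.

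Throughout we use
$$\ell=\lceil10\ln n\rceil,\quad \Lambda=2^{\lceil\sqrt{\log n\log\log n}\rceil},\quad \delta=\min\Big\{\frac1{200},\frac{c^2-3}{13}\Big\},\quad J=\lfloor\delta^{-2}\rfloor+1 .$$
We assume that $n$ is large in terms of $c$, so that in particular $\Lambda\ge(J+1)^2$. Smaller inputs are solved by brute force.

### 3.1 Sampling and sharing neighborhoods

A *task* $(Q,P,K)$ has queries $Q\subseteq X$, points $P\subseteq X$ and a real bound $K>0$. Its *size* is $|Q|+|P|$ and its *tolerance* is $w=K/\Lambda$. Within a task, write
$$N(q)=B_1(q)\cap P,\qquad N^+(q)=B_c(q)\cap P .$$
A real number $s$ is a *valid answer* for $q$ if $|N(q)|\le s\le|N^+(q)|$. Valid answers add up over a partition of $P$.

Each query carries a *history* $(a_1,H_1),\dots,(a_j,H_j)$, whose length $j$ is the same for all queries of the task. A point is *live* for $q$ if it lies in $N(q)\cap H_1\cap\dots\cap H_j$. We maintain three invariants for every query $q$.

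- **(I1)** $|N(q)|\le K$.
- **(I2)** At most $jw$ points of $N(q)$ are not live.
- **(I3)** Each $a_i$ is within $1$ of $q$. Each $H_i$ is a convex set, possibly empty, that contains $a_{i+1},\dots,a_j$ and has no point at distance less than $1+\delta$ from $a_i$.

Algorithm 1 samples neighborhoods. It isolates points by subsampling, a standard device that is also used with a batch oracle in [14].

> **Algorithm 1: Probe$(A,\lambda)$**, for $A\subseteq Q$ and an integer $\lambda\ge\ell$
>
> 1. Sample $S\subseteq P$ at rate $p=\min\{1,\lambda/K\}$. Put $m=3\lambda$.
> 2. Repeat $24(m+1)^2$ times: sample $S'\subseteq S$ at rate $1/(m+1)$ and call $\mathrm{Near}(A,S')$.
> 3. A query that received more than $m$ distinct points is *crowded*. It gets the answer $K$ and takes no further part in the task.
> 4. For every other $q\in A$, return the points it received that lie in $N(q)$.

The second primitive, $\mathrm{Split}(G,a)$, takes a nonempty set $G$ of queries within $1$ of $a$. It returns a *class* $Z\subseteq G$ with $|Z|=\Omega(|G|)$, balls $R_{\rm in}\subseteq R_{\rm out}$, and a convex set $H_q$ for each $q\in Z$. They have the following properties.

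- **(S1)** Every point of $R_{\rm in}$ is within $c$ of every $q\in Z$.
- **(S2)** Each $x\in R_{\rm out}\setminus R_{\rm in}$ satisfies $1<dist(q,x)\le c$ for at least $7/8$ of the $q\in Z$.
- **(S3)** $H_q$ contains every point outside $R_{\rm out}$ that is within $1$ of $q$. It has no point at distance less than $1+\delta$ from $a$.

We construct Split in Lemma 4.1.

### 3.2 Counting neighbors

Algorithm 2 is started on the task $(X,X,n)$ with empty histories, where the invariants hold trivially.

> **Algorithm 2: Count$(Q,P,K)$**
>
> 1. If $K<1$, or if $P$ or $Q$ is empty, answer $0$ for all queries and stop.
> 2. **Estimate.** Run Probe$(Q,200\Lambda^2\ell)$. Let $s(q)$ be the number of points returned for $q$, divided by $p$, plus $w/8$.
> 3. **Anchor.** For $h=K,K/2,K/4,\dots,w$, run Probe with $\lambda=2\ell K/h$ on the queries that have no anchor yet. If a live point is returned for $q$, one such point becomes its *anchor*, and $h$ becomes its *level*.
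> 4. Erase the histories of the queries $Q_0$ that got no anchor. Answer them by Count$(Q_0,P,(J+1)w)$.
> 5. Collect the other queries by level and anchor. Cut each collection into as few *groups* of size at most $\lceil K\rceil$ as possible.
> 6. While some group is nonempty, perform the following *round*.
>    - **Split.** Apply Split to each nonempty group and its anchor. Each resulting class starts with a list $Y=\emptyset$ and with all its queries unchecked. For a class, write $U=Y\cap R_{\rm in}$ and $W=Y\setminus R_{\rm in}$, and let $h$ and $a$ be its level and anchor.
>    - **Grow.** A class is *running* while it has an unchecked query, $|U|<(J+1)h$ and $|W|<w/2$. While some class is running, every running class submits one unchecked query $q$ to a single common Probe with $\lambda=2\Lambda\ell$. If a point of $R_{\rm out}\setminus Y$ is returned for $q$, the class adds one such point to $Y$. Otherwise, or if $q$ is crowded, $q$ becomes checked.
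>    - **Decide.** Apply the first case that fits to the unanswered queries of each class.
>      - (i) If $|U|\ge(J+1)h$, answer $|U|$ for each of them.
>      - (ii) If $|W|\ge w/2$, each query $q$ draws $32\ell$ independent uniform points of $W$. If at least $5/8$ of them lie in $N^+(q)\setminus N(q)$, answer $s(q)$.
>      - (iii) Otherwise these queries form a *block* together with $U$, and each query $q$ appends $(a,H_q)$ to its history.
>    - Remove answered queries and block members from their groups.
> 7. **Recurse.** Place the blocks $(Z_1,U_1),\dots,(Z_b,U_b)$, if there are any, at the leaves of a balanced binary tree. For a node $v$, let $Q_v$ and $U_v$ be the unions of the $Z_i$ and of the $U_i$ below $v$. Put $P_v=U_{{\rm parent}(v)}\setminus U_v$, and put $P_v=P\setminus U_v$ at the root. Run Count$(Q_v,P_v,K)$ for every $v$, on copies of the histories. The answer for $q\in Z_i$ is $|U_i|$ plus its answers at the nodes on the path from the root to leaf $i$.

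### 3.3 aDBSCAN and xDBSCAN

Once the counts are known, Algorithm 3 links the core points by Borůvka's method. Using near neighbor search for connectivity is standard [8].

> **Algorithm 3: aDBSCAN$(r)$**
>
> 1. Run Count at radius $r$. Let $C$ be the points whose answer is at least $minPts$.
> 2. Make each point of $C$ an active part. While active parts remain, do the following.
>    - Number the active parts in binary.
>    - For each bit position and bit value, call Near from the points of the active parts with that value to the points of the other active parts.
>    - Deactivate the parts that occur in no returned pair, and merge the others along the returned pairs.
> 3. Attach the points outside $C$ by $\mathrm{Near}(X\setminus C,C)$.

Algorithm 4 runs aDBSCAN at two radii and inspects only the places where the outputs differ. To *list* $q$ means to compute $B_\varepsilon(q)$, which we do by Lemma 4.7.

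> **Algorithm 4: xDBSCAN**
>
> 1. Compute the *lower* output aDBSCAN$(\varepsilon/c)$, with core set $C^-$, and the *upper* output aDBSCAN$(\varepsilon)$, with core set $C^+$.
> 2. List every point of $C^+\setminus C^-$. This determines $C_\varepsilon$.
> 3. In each upper part, give each lower part a process that lists all its points. Run these processes in turn, one elementary step each, until at most one is unfinished.
> 4. Form clusters on $C_\varepsilon$ from the lower parts and the listed edges between core points.
> 5. Consider each $x\notin C_\varepsilon$. If the lower output attaches $x$, keep that attachment. If $x\notin C^+$ and the upper output leaves it unattached, declare it noise. Otherwise list $x$ and decide directly.

## 4 Theoretical analysis

We first prove the two geometric facts behind Algorithm 2. We then analyze that algorithm and derive the clustering guarantees.

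We call an event *likely* if it fails with probability at most $2n^{-10}$, given all earlier random choices. The proofs assume that all likely events met so far have occurred, including the correctness of near neighbor queries. Under this assumption the algorithms meet fewer than $n^4$ such events. The probability that there is a first failure is therefore below $1/n$.

### 4.1 Share neighbors among queries

The next proof passes to a subset with no dominant direction, in the spirit of the pseudo-random decomposition of [13].

**Lemma 4.1.** *In Euclidean space with $c>\sqrt3$, Split can be implemented in time $O(d\ell|G|)$ so that its guarantees are likely to hold. Each $H_q$ is a half-space or empty.*

*Proof.* Put $\theta=\delta^2/100$ and $\xi=\theta^2/8$. We maintain a set $G'\subseteq G$, initially $G$, with centroid $\nu$ and covariance matrix $\Gamma$. Since $G'$ lies in the unit ball around $a$, we have $\|a-\nu\|\le1$, $\operatorname{tr}\Gamma\le1$, and $\|q-\nu\|\le2$ for $q\in G'$.

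*Removing dominant directions.* Draw $\lceil8\ell/\theta^2\rceil$ vectors $u=q-\nu$ with $q$ uniform in $G'$. Evaluate each $u^\top\Gamma u$ in time $O(d|G'|)$. If all the values are below $\theta^2/2$, stop. Otherwise take a $u$ with $u^\top\Gamma u\ge\theta^2/2$ and cut $G'$ according to whether $\langle q-\nu,u\rangle>0$. Keep the side whose covariance has the smaller trace, and repeat.

For a cut, let $\tau=\langle q-\nu,u\rangle/\|u\|$ with $q$ uniform in $G'$. Then $\mathbf E\tau=0$, $|\tau|\le2$ and $\mathbf E\tau^2\ge\xi$. Hence $\mathbf E|\tau|\ge\xi/2$, and each side holds at least a $\xi/8$ fraction of $G'$. By the law of total variance and Cauchy–Schwarz, the weighted mean of the two traces is at most
$$\operatorname{tr}\Gamma-(\mathbf E|\tau|)^2\le\operatorname{tr}\Gamma-\xi^2/4 .$$
So there are at most $4/\xi^2$ cuts, and the final set has $|G'|=\Omega(|G|)$.

Suppose $\Gamma$ has an eigenvalue above $\theta$. A random $u$ then has $\mathbf E[u^\top\Gamma u]=\operatorname{tr}(\Gamma^2)>\theta^2$, and always $u^\top\Gamma u\le4$. Each draw therefore reaches $\theta^2/2$ with probability at least $\theta^2/8$. So it is likely that we stop only when all eigenvalues are at most $\theta$. Chebyshev's inequality then gives
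$$\Pr_{q\in G'}\big[\,|\langle q-\nu,y\rangle|>\delta\,\big]\le4\theta/\delta^2=0.04\qquad\text{for every } \|y\|\le2. \tag{2}$$

*The output.* Discard the $q\in G'$ with $|\langle q-\nu,a-\nu\rangle|>\delta$. For a remaining $q$, write $v=q-\nu$. Expanding $\|v-(a-\nu)\|^2\le1$ gives $\|v\|^2\le1+2\delta$.

Divide the remaining queries into those with $\|v\|\le0.7$ and those with $\|v\|>0.7$, and let $Z$ be the larger set. By (2), $|Z|\ge0.48|G'|$. Put $\sigma=0.7$ in the first case and $\sigma=1+\delta$ in the second, so that $\|v\|\le\sigma$ on $Z$. Define
$$R_{\rm in}=\{x:\|x-\nu\|\le\sqrt3-\sigma\},\qquad R_{\rm out}=\{x:\|x-\nu\|^2\le1+(1+4\delta)^2\},$$
$$H_q=\{x:\langle v,x-a\rangle\ge(1+\delta)\|v\|\},$$
with $H_q=\emptyset$ if $v=0$. Property (S1) follows from the triangle inequality.

*Property (S2).* Let $x\in R_{\rm out}\setminus R_{\rm in}$ and $y=x-\nu$. By (2), all but a $0.04/0.48<1/8$ fraction of $Z$ have $|\langle v,y\rangle|\le\delta$. For these queries, $\|q-x\|^2$ is within $2\delta$ of $\|v\|^2+\|y\|^2$. Hence
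$$\|q-x\|^2\le(1+2\delta)+(2+9\delta)+2\delta\le c^2 .$$
If $\sigma=0.7$, then $\|q-x\|^2\ge1.03^2-0.01>1$. If $\sigma=1+\delta$, then $\|q-x\|^2\ge0.7^2+0.727^2-0.01>1$.

*Property (S3).* Let $x\notin R_{\rm out}$ satisfy $\|x-q\|\le1$, and put $y=x-\nu$. Then $\|v\|\ge\|y\|-1>0.4$, and
$$2\langle v,y\rangle=\|v\|^2+\|y\|^2-\|x-q\|^2\ge\|v\|^2+(1+4\delta)^2\ge2(1+4\delta)\|v\| .$$
Thus $\langle v,x-a\rangle\ge(1+4\delta)\|v\|-\delta\ge(1+\delta)\|v\|$, so $x\in H_q$. By Cauchy–Schwarz, every point of $H_q$ is at distance at least $1+\delta$ from $a$. ∎

The second fact uses the growth of minimum enclosing balls, as in the core-set argument of [15].

**Lemma 4.2.** *A history satisfying (I3) has length $j\le J$.*

*Proof.* Let $z_i$ and $r_i$ be the center and radius of the minimum enclosing ball of $a_i,\dots,a_j$. All these points are within $1$ of $q$, so $r_i\le1$.

Fix $i<j$. The center $z_{i+1}$ is a convex combination of those of $a_{i+1},\dots,a_j$ that are at distance exactly $r_{i+1}$ from it. Averaging their squared distances to $z_i$ with the same weights gives
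$$r_i^2\ge r_{i+1}^2+\|z_i-z_{i+1}\|^2 .$$
By convexity $z_{i+1}\in H_i$, so $\|z_{i+1}-a_i\|\ge1+\delta$. Since $\|z_i-a_i\|\le1$, we get $\|z_i-z_{i+1}\|\ge\delta$. Summing over $i$ gives $1\ge r_1^2\ge(j-1)\delta^2$. ∎

### 4.2 Identify core points

**Lemma 4.3.** *In Probe$(A,\lambda)$ the following are likely, however Near chooses among its permitted replies.*

1. *$|S|\le2\lambda|P|/K+\ell$.*
2. *If $q$ is crowded, then $|N^+(q)|>K$.*
3. *If $q$ is not crowded, each point of $N(q)\cap S$ is returned for $q$.*

*Proof.* A binomial variable $V$ with mean $\mu$ has $\mathbf E e^V\le e^{2\mu}$, so $\Pr[V\ge2\mu+\ell]\le e^{-\ell}$. This gives the first claim. If $|N^+(q)|\le K$, it also gives $|N^+(q)\cap S|\le2\lambda+\ell\le m$, which proves the second.

For the third, fix $x\in N(q)\cap S$. Call an iteration *good* if $q$ has already received $x$, or has already received more than $m$ points, or if $S'$ contains $x$ and none of the points received so far. Given the past, an iteration is good with probability at least
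$$\frac1{m+1}\Big(1-\frac1{m+1}\Big)^m\ge\frac1{3(m+1)} .$$
By the Chernoff bound, more than $m$ iterations are good, except with probability $e^{-(m+1)}$. Suppose $q$ is not crowded and never receives $x$. Then every good iteration forces Near to give $q$ a new point. So $q$ receives more than $m$ points, a contradiction. ∎

**Lemma 4.4.** *Suppose a task satisfies (I1)–(I3). Then so do its child tasks, and Step 6 takes $O(\ell)$ rounds. If the children return valid answers, so does the task.*

*Proof.* By (I1), the answers in Step 1 are valid. By (I1) and Lemma 4.3, so is the answer $K$ for a crowded query. For every other query, Probe returns exactly $N(q)\cap S$. By Lemma 4.2, $j\le J$.

*Estimates.* If $p<1$ in Step 2, then $|N(q)\cap S|$ is binomial with mean at most $\lambda=200\Lambda^2\ell$. It deviates from its mean by $pw/8=\lambda/(8\Lambda)$ or more with probability at most $2e^{-\lambda/(192\Lambda^2)}\le2e^{-\ell}$. If $p=1$ there is no deviation. So it is likely that
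$$|N(q)|\le s(q)\le|N(q)|+w/4 . \tag{3}$$

*Anchors.* The sample at level $h$ has rate $\min\{1,2\ell/h\}$, so it is likely to hit any fixed set of at least $h/2$ points. A query with no anchor thus has fewer than $w/2$ live points. By (I2) it has $|N(q)|\le(J+1)w$, so the child in Step 4 satisfies the invariants.

A query of level $h$ has at most $h$ live points, because either $h=K$ or the sample at level $2h$ missed them. Since $w\le h$, it satisfies
$$|N(q)|\le(J+1)h . \tag{4}$$

*Case (i).* By (4) and (S1), $|N(q)|\le|U|\le|N^+(q)|$, so the answer is valid.

*Case (ii).* Let $f(q)$ be the fraction of $W$ that lies in $N^+(q)\setminus N(q)$. By Hoeffding's inequality, the sampled fraction is likely to be within $1/8$ of $f(q)$. If $q$ is answered, then $f(q)\ge1/2$, so $|N^+(q)|\ge|N(q)|+w/4$. Hence $s(q)$ is valid by (3).

By (S2), the mean of $1-f$ over $Z$ is at most $1/8$. So at least half of $Z$ has $f\ge3/4$. These queries are answered now, unless they were already crowded.

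*Case (iii).* Here every query of the class is checked. Consider the probe at which a non-crowded $q$ became checked. Its sample has rate $\min\{1,2\ell/w\}$, and it missed the set $(N(q)\cap R_{\rm out})\setminus Y$, which was fixed before the sample was drawn. So it is likely that this set has fewer than $w/2$ points, and it only shrinks afterwards.

Also $|W|<w/2$. Hence fewer than $w$ points of $N(q)\setminus U$ lie in $R_{\rm out}$, and by (S3) all the others lie in $H_q$. It follows that (I1) and (I2) hold for the extended history on every subset of $P\setminus U$. Invariant (I3) holds by (S3), since the anchor was live.

*Recursion.* The sets $P_v$ on the path to leaf $i$ partition $P\setminus U_i$. So the children in Step 7 satisfy the invariants. For $q\in Z_i$, their answers add up to a valid answer on $P\setminus U_i$. By (S1), $|U_i|$ is a valid answer on $U_i$.

Finally, in each of the three cases at least half of the class leaves its group. Every group thus loses a constant fraction per round, and there are $O(\ell)$ rounds. ∎

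**Lemma 4.5.** *Consider a task of size $M$. Its children have total size $O(\ell^4M)$. Apart from them, it makes calls to Near of total size $(\Lambda\ell)^{O(1)}M$ and uses $d(\Lambda\ell)^{O(1)}M$ further time.*

*Proof.* We may assume $K\ge1$. Let $n_h$ be the number of queries of level $h$. Their anchors come from one sample, which has size at most $4\ell|P|/h+\ell$ by Lemma 4.3. So the number of groups of level $h$ is at most
$$4\ell|P|/h+\ell+n_h/K,$$
and it is also at most $n_h$.

A list of level $h$ has $|Y|\le\min\{|P|,(J+2)h\}+2$. In one round, the lists of level $h$ therefore have total length at most
$$4(J+2)\ell|P|+\ell|P|+(J+2)n_h+2n_h .$$
There are $O(\ell)$ levels, so $\sum|Y|=O(\ell^2M)$ per round. Over all rounds, $\sum_i|U_i|=O(\ell^3M)$.

The tree in Step 7 has depth $O(\ell)$. At each depth below the root, $\sum_v|Q_v|\le|Q|$ and $\sum_v|P_v|\le2\sum_i|U_i|$. The root and Step 4 add at most $2M$. This proves the first claim.

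A probe makes $(\Lambda\ell)^{O(1)}$ calls, each of size at most $|A|+|S|$. Steps 2 and 3 use $O(\ell)$ probes, each with $|A|+|S|\le M$.

Now consider Grow in one round. A class takes part in at most $|Z|+|Y|$ probes, since each probe checks a query or extends $Y$. Hence $\sum|A|=O(\ell^2M)$. Moreover, $|Z|+|Y|$ is both $O(K)$ and at most $M$. The classes advance together, so the number of probes obeys the same two bounds. By Lemma 4.3,
$$\sum|S|\le O(K)\cdot4\Lambda\ell|P|/K+M\ell=O(\Lambda\ell M).$$
Summing over the $O(\ell)$ rounds bounds the calls to Near. The remaining work consists of Split, membership tests, distance evaluations and dictionary operations on the sets counted above. ∎

**Theorem 4.6.** *Fix $c>\sqrt3$. Given $n$ points $X$ in Euclidean $\mathbb R^d$ and $r>0$, Algorithm 2 computes, with probability at least $1-1/n$, numbers $s_q$ such that*
$$|B_r(q)|\le s_q\le|B_{cr}(q)|\qquad\text{for all }q\in X .$$
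*Its calls to Near have total size $n\,2^{O(\sqrt{\log n\log\log n})}$, and its other work is at most $d$ times this bound.*

*Proof.* Follow one branch of the recursion. A call from Step 7 lengthens the history, so by Lemma 4.2 at most $J$ such calls occur in a row. A call from Step 4 divides $K$ by $\Lambda/(J+1)\ge\sqrt\Lambda$. The depth is therefore $D=O(\log n/\log\Lambda)$.

Lemma 4.4 gives validity by induction. By Lemma 4.5, the total size of the calls is at most
$$n\cdot O(\ell^4)^{D}\cdot(\Lambda\ell)^{O(1)}=n\,2^{O(\sqrt{\log n\log\log n})},$$
and the other work is bounded in the same way. ∎

### 4.3 Ensure the clustering quality

The next lemma is the usual reporting bound (compare [6]). We derive it from Lemma 2.1 for completeness.

**Lemma 4.7.** *After $dn^{1+\rho+o(1)}$ preprocessing time, any $q\in X$ can be listed in time $dn^{\rho+o(1)}|B_{c\varepsilon}(q)|^{1-\rho}$.*

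*Proof.* Put $X$ at the leaves of a balanced binary tree, and build a $(c,\varepsilon)$-structure at each node. Search the tree depth first. A visited node inherits its parent's *witness* if that point lies below it. Otherwise it queries its own structure for a witness. A node with no witness is pruned.

Every point of $B_\varepsilon(q)$ is reached, and we filter the leaves by distance. Let $m=|B_{c\varepsilon}(q)|$. Every unpruned node contains a point of $B_{c\varepsilon}(q)$. So at depth $i$ we visit at most $\min\{2^i,2m\}\le2^{i\rho}(2m)^{1-\rho}$ nodes. Each costs $dn^{o(1)}(n/2^i)^\rho$. Summing over the $O(\log n)$ depths gives the bound. ∎

We can now state the main result.

**Theorem 4.8.** *Fix $c>\sqrt3$ and let $\rho=1/(2c^2-1)$. For any $n$ points in Euclidean $\mathbb R^d$, any $\varepsilon>0$ and any $minPts$, each of the following holds with probability at least $1-1/n$.*

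*(a) aDBSCAN$(\varepsilon)$ returns a $c$-approximate output in time $dn^{1+\rho+o(1)}$.*

*(b) xDBSCAN returns an exact output in time*
$$d\,n^{\rho+o(1)}\Big(n+\min_{E}\sum_{q\in E}|B_{c\varepsilon}(q)|^{1-\rho}\Big),$$
*where $E$ ranges over the $c$-exceptional sets.*

*Proof.* (a) Theorem 4.6 gives (A1), and the last call to Near gives (A3).

Parts are merged only along pairs at distance at most $c\varepsilon$. If two active parts contain points within $\varepsilon$ of each other, some bit separates their numbers, and both parts occur in returned pairs. So a part is deactivated only when it is farther than $\varepsilon$ from all other active parts. This gives (A2).

Every part that stays active is a union of at least two earlier active parts. So there are $O(\log n)$ iterations, each with $O(\log n)$ calls of size at most $n$. Theorem 4.6 and Lemma 2.1 now give the time bound.

(b) *Correctness.* By (a),
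$$C_{\varepsilon/c}\subseteq C^-\subseteq C_\varepsilon\subseteq C^+\subseteq C_{c\varepsilon},$$
so Step 2 determines $C_\varepsilon$. Each lower part lies in an $\varepsilon$-cluster, and each $\varepsilon$-cluster lies in an upper part.

Take two points of $C_\varepsilon$ within $\varepsilon$ of each other that do not share a lower part. Either one of them is outside $C^-$, or they lie in different lower parts of the same upper part. In both cases one of them is listed. So Step 4 produces exactly the $\varepsilon$-clusters.

In Step 5, a lower attachment has length at most $\varepsilon$ and ends in $C_\varepsilon$. A point outside $C^+$ with no upper attachment is farther than $\varepsilon$ from $C^+\supseteq C_\varepsilon$. So Step 5 is correct.

*Time.* Fix a $c$-exceptional set $E$. The points listed in Step 2 lie in $C_{c\varepsilon}\setminus C_{\varepsilon/c}\subseteq E$.

An upper part lies in one $c\varepsilon$-cluster. Its points outside $E$ therefore lie in one $(\varepsilon/c)$-cluster, and hence in one lower part. All its other lower parts are contained in $E$. Step 3 stops no later than when their processes finish, and the remaining process gets at most one more step than the longest of them. So Step 3 costs $O(n)$ plus a constant times the cost of listing $E$.

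A point outside $E\cup C_\varepsilon$ is either border at both radii or noise at both. In the first case it is within $\varepsilon/c$ of $C^-$, so the lower output attaches it. In the second case it is farther than $c\varepsilon$ from $C^+$, so it is declared noise. Hence Step 5 lists only points of $E$. Part (a) and Lemma 4.7 complete the proof. ∎

In particular, xDBSCAN takes $dn^{1+\rho+o(1)}$ time whenever some exceptional set has at most $n^\rho$ points. It is truly subquadratic whenever one has $n^{1-\Omega(1)}$ points. The clusters may be as thin as a path.

### 4.4 Extend to other distance measures

**Cosine and Hamming distance.** On the unit sphere, $1-x^\top y=\|x-y\|^2/2$. On $\{0,1\}^d$, the Hamming distance is $\|x-y\|^2$. So Theorem 4.8 holds for both with any factor $\gamma>3$ and $\rho=1/(2\gamma-1)$.

**General metrics.** The reduction uses Euclidean geometry only in Lemmas 4.1 and 4.2. Without it, the threshold is exactly $3$.

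**Theorem 4.9.** *(a) In any metric space and for any $c\ge3$, a $c$-approximate output can be computed with probability at least $1-1/n$ from calls to Near, with the same $c$, of total size $n^{1+o(1)}$. The other work is $n^{1+o(1)}$ distance evaluations and elementary steps.*

*(b) Let $1\le c<3$. Suppose an algorithm accesses the metric only through distance evaluations and exact nearest neighbor queries on arbitrary subsets. If it returns a $c$-approximate output with probability at least $2/3$ on every input, then it makes $\Omega(n^{3/2})$ queries in the worst case, for infinitely many $n$.*

*Proof.* (a) Let Split return $Z=G$, the ball of radius $2$ around $a$ as both $R_{\rm in}$ and $R_{\rm out}$, and $H_q=\emptyset$. Properties (S1)–(S3) follow from the triangle inequality, and $\delta$ plays no role. A query with a nonempty history has no live point, so histories have length at most $J=1$. The remaining proofs are unchanged.

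(b) Take $b$ *rows* and $b^2$ *columns*, with $b$ even, and an independent fair bit for each row–column pair. Such a pair is at distance $1$ if its bit is one, and at distance $3$ otherwise. All other pairs of distinct points are at distance $2$. This is a metric on $n=b+b^2$ points.

Let $\varepsilon=1$ and $minPts=b^2/2$. A row with $F$ ones must be in $C$ if $F\ge b^2/2$. It must be outside $C$ if $F<b^2/2-b$.

To answer a nearest neighbor query, scan the relevant bits in a fixed order until a one appears. Each query of either kind reveals at most one new one. So an algorithm with at most $b^3/400$ queries reads at most $b^3/200$ distinct bits in expectation. With probability at least $0.96$ it reads at most $b^3/8$ bits, and then at most $b/4$ rows are more than half read.

Let $\Delta_i$ be the sum of $(\text{bit}-\frac12)$ over the bits read in row $i$. Orthogonality of martingale increments gives $\mathbf E\sum_i\Delta_i^2\le b^3/800$. So with probability at least $0.995$, at most $b/4$ rows have $|\Delta_i|>b$.

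Hence, with probability at least $0.95$, at least $b/2$ rows have $|\Delta_i|\le b$ and at least $b^2/2$ unread bits. Given the algorithm's view, the unread bits are independent and fair. By the central limit theorem, for large $b$ each such row falls in each of the two forced ranges with probability at least an absolute constant $\beta>0$. The success probability is thus at most $0.05+(1-\beta)^{b/2}$, which is below $2/3$ for large $b$. ∎

### 4.5 From theory to practice

The constant in $|Z|=\Omega(|G|)$ from Lemma 4.1 is extremely small, and the $n^{o(1)}$ factors are large. We have not implemented the algorithms, and we do not claim that they outperform sDBSCAN at practical sizes.

For $1<c\le\sqrt3$, one can replace Count by the search of Lemma 4.7, stopped after $minPts$ unpruned leaves. Both algorithms remain correct, but their times gain the term (1). Theorem 4.9(b) uses a non-Euclidean metric, so it does not rule out a better Euclidean bound in this range.

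## 5 Conclusion

We showed that, offline and for $c>\sqrt3$, neighbors in Euclidean space can be counted at essentially the cost of finding one. As a result, approximate DBSCAN runs in $dn^{1+\rho+o(1)}$ time for every $minPts$. Exact recovery needs no thickness assumption and costs extra only on points that are sensitive to the radius. Whether the reduction extends to every $c>1$ in Euclidean space remains open.
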